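# Discovering the Direction of Feedback in Weakly Coupled Linear Models without Two-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of a linear feedback structure is determined by its covariance matrix. Throughout, the errors are independent, there are no latent variables, and no two variables are direct causes of each other. Directed cycles of length three or more may occur in any number and may overlap.

I associate with each graph a *pattern*, computable in polynomial time. Suppose that the true model is stable and moderately coupled; it suffices that the matrix of absolute standardized coefficients has norm below √2 − 1. Then every graph with the same pattern has a stable model with the same covariance matrix. For almost all such parameter values, no other graph with at most as many edges has one. This extends the Verma–Pearl equivalence criterion to feedback models. The pattern determines the d-separation relations. It also determines the actual adjacencies and the direction of every chordless loop that has an edge in an unshielded collider. Unlike d-separation equivalence, equality of patterns can be checked locally on graphs of bounded degree.

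I then give an algorithm that recovers the pattern with high probability, in polynomial time and from polynomially many observations, whatever the number and length of the loops. It requires bounded degree, and standardized coefficients that are drawn independently from bounded densities and have a common order of magnitude. That magnitude must lie below a small constant, which does not depend on the number of variables.

## §1 Linear Feedback Models and Their Graphs

### §1.1 Graphs

A directed graph is **simple** if it has no self-loops and no two-cycles $u\rightleftarrows v$. All graphs below are simple. I write $\mathrm{Ch}(v)$ for the children of $v$, and $G[S]$ for the subgraph induced on $S$.

Two vertices are *adjacent* if an edge joins them, and the *degree* of a vertex is the number of vertices adjacent to it. The *skeleton* is the undirected graph of adjacencies. A *tournament* is a graph in which all pairs are adjacent. An *unshielded collider* is a triple $x\to a\leftarrow y$ with $x$ and $y$ distinct and non-adjacent.

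### §1.2 Linear Structural Equation Models

A linear structural equation model (SEM) on $G$ is a system
$$X_c=\sum_{u\to c}b_{cu}X_u+\varepsilon_c ,$$
with $I-B$ invertible and with independent, centered errors of variances $\omega_c>0$. Coefficients may be zero. With $\Omega=\mathrm{diag}(\omega_c)$, the inverse covariance matrix is
$$K=Q^{T}Q,\qquad Q=\Omega^{-1/2}(I-B).$$
I identify the SEM with $Q$. Its *standardized coefficients* are $\tilde b_{cu}=b_{cu}(\omega_u/\omega_c)^{1/2}$. They do not depend on the units of measurement.

### §1.3 d-separation

The only fact about d-separation used in the proofs is the following.

**Theorem** (Spirtes 1995): The partial correlation of $X_x$ and $X_y$ given $X_Z$ vanishes in every SEM on $G$ if and only if $Z$ d-separates $x$ and $y$ in $G$.

## §2 Discovery

### §2.1 The Discovery Problem

Richardson (1996) showed how to recover the d-separation equivalence class of a cyclic graph from a d-separation oracle. He left open how this class is related to the class of graphs that generate the same distributions. He also observed that his CCD algorithm must test variables that are arbitrarily far apart, and he questioned whether such tests could be used on real data.

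Both difficulties arise in simple graphs. First, reversing a loop and shifting the edges that enter it preserves the d-separation relations. So these relations determine neither the direction of a loop nor the actual adjacencies.

Second, take a long directed cycle, with external parents $A$ and $A'$ at opposite points. Add an edge into $A$ from the vertex that precedes the child of $A$ on the cycle. The only d-separation lost is the marginal one between $A$ and $A'$. With small coefficients, the correlation created is exponentially small in the length of the cycle.

I show that both difficulties disappear under the assumptions below, if the whole covariance matrix is used.

### §2.2 The Stability Assumption

**Definition: Stable.** A SEM is *stable* if the matrix $|B|$ of absolute coefficients has spectral radius less than one.

This is the condition for the equations to reach equilibrium under arbitrary update orders and bounded delays (Chazan and Miranker 1969). Every acyclic SEM is stable. Stability is what will separate a loop from its reversal, which has the reciprocal gain.

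### §2.3 The Moderate Coupling Assumption

Following Malioutov *et al.* (2006), $K$ is *walk-summable* if it remains positive definite when every off-diagonal entry $K_{uv}$ is replaced by $-|K_{uv}|$.

**Definition: Moderate.** A SEM is *moderate* if it is stable and $K$ is walk-summable when $B$ is replaced by $tB$, for every $0\le t\le1$.

It suffices that $|\tilde B|$ has operator norm $\rho<\sqrt2-1$. In that case $(I-t\tilde B)^T(I-t\tilde B)$ has diagonal entries at least one, and its absolute off-diagonal part has norm at most $2\rho+\rho^2<1$. The moderate SEMs on a graph form a connected open set of parameters.

Only the true model is assumed to be moderate. Its rivals need only be stable.

### §2.4 Output Representation – Patterns

**Definition: Homogeneous Set, Hull.** A set $C$ of vertices is *homogeneous* if every vertex outside $C$ is a parent of all of $C$ or of none of it. Intersections of homogeneous sets are homogeneous. The *hull* of an edge is the smallest homogeneous set containing its endpoints.

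**Definition: Protected Edge, Pattern.** An edge is *protected* if its hull contains all three vertices of some unshielded collider. The *pattern* of $G$ is its skeleton, with the protected edges directed as in $G$.

To compute a hull, start with the two endpoints and repeatedly add any vertex that is a parent of some but not all of the current set. This takes $O(n^2)$ steps on $n$ vertices. Both edges of an unshielded collider are protected. An edge protected in an induced subgraph is protected in $G$.

**Example:** Let $G$ consist of $X\to A$ and the loop $A\to B\to C\to A$. Let $H$ be the acyclic graph obtained by reversing $B\to C$. The two graphs have the same skeleton and the same unshielded collider $X\to A\leftarrow C$. Every edge of each graph is protected, so their patterns differ.

## §3 Statistical Equivalence

**Theorem 1 (Equivalence).** Let $G$ and $H$ be simple graphs on the same vertices.

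(a) If they have the same pattern, then every moderate SEM on $G$ has the same covariance matrix as some stable SEM on $H$. Moreover, $G$ and $H$ are d-separation equivalent.

(b) If their patterns differ, and $H$ has no more edges than $G$, then the moderate SEMs on $G$ that have the covariance matrix of a stable SEM on $H$ form a set of Lebesgue measure zero.

Thus, for almost every moderate SEM, the sparsest simple graphs that give a stable explanation of its covariance matrix are exactly those with the true pattern. No bound on degree is needed.

Acyclic graphs that are d-separation equivalent generate the same covariance matrices. So for two acyclic graphs, equality of patterns is the criterion of Verma and Pearl (1990).

**Corollary:** If a chordless directed cycle has an edge that belongs to an unshielded collider, then all its edges are protected.

**Definition: Pinned Edge.** Fix a degree bound $d$. An edge is *pinned* if it is protected in some induced subgraph with at most $2d+3$ vertices.

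**Theorem 2 (Locality).** The graphs with the pattern of $G$ are exactly the orientations of its skeleton that keep its protected edges and create no new unshielded collider. If $G$ has degree at most $d$, "protected" may be replaced here by "pinned". Two graphs of degree at most $d$ have the same pattern if and only if all their corresponding induced subgraphs with at most $2d+3$ vertices do.

Each condition in the first sentence involves at most two edges, so the equivalence class is the solution set of a 2-SAT formula. Every edge direction shared by the whole class can therefore be found in polynomial time.

## §4 Discovery Algorithm for Simple Cyclic Graphs

### §4.1 The Algorithm

Call a SEM *normalized* if $K$ has unit diagonal, and write $K_{uv}=-J_{uv}$ for $u\ne v$. Then $J_{uv}$ is the partial correlation of $X_u$ and $X_v$ given all other variables. Put $g_{cu}=b_{cu}/\omega_c$. On the edges and the diagonal, $K=Q^TQ$ reads
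$$g_{cu}=J_{cu}+\sum_{z\in \mathrm{Ch}(c)\cap \mathrm{Ch}(u)}\omega_z\,g_{zc}\,g_{zu}\quad(u\to c),\qquad \omega_c=1+\omega_c\sum_{z\in \mathrm{Ch}(c)}\omega_z\,g_{zc}^2 .\tag{1}$$

Iterating (1) from $g=0$, $\omega=1$ gives power series with non-negative integer coefficients in the variables $J_e$, one for each edge $e$. By the implicit function theorem, for small $J$ they converge to the only solution near $(0,1)$.

**Definition: Constraint Series.** For non-adjacent $x,y$, put
$$\Phi^G_{xy}=\sum_{z\in \mathrm{Ch}(x)\cap \mathrm{Ch}(y)}\omega_z\,g_{zx}\,g_{zy}.$$

Near $Q=I$, the constraints imposed by $G$ are exactly $J_{xy}+\Phi^G_{xy}=0$. I write $\Phi^{G,r}_{xy}$ for the sum of the terms of degree at most $r$. It can be evaluated from (1), degree by degree, in time polynomial in $n$ and $r$.

The algorithm is given the numbers $d,\kappa,\gamma,\delta$ of Theorem 3. Let $N(e,r)$ be the set of vertices within distance $r$ of an endpoint of $e$ in the skeleton, and let $R=2d+1$. Only finitely many skeletons of degree at most $d$ can occur on $N(e,R)$. Hence there is a number $q=q(d)\geq 1$ such that two orientations of such a skeleton, if their constraint series differ at all, differ in a term of degree at most $q$. Put
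$$r_0=R+2q,\qquad L=r_0+\lceil\log_2(4nd/\delta)\rceil,\qquad\lambda=2d\gamma .$$

**Definition: Labelling, Completion.** A *labelling* $h$ gives each edge of the skeleton a direction or the mark "free". The *label of $e$ in a graph* is its direction if it is pinned there, and "free" otherwise. A *completion* of $h$ on $S$ is an orientation of the skeleton on $S$ that follows the directions in $h$ and has no unshielded collider containing a free edge.

Fix a deterministic 2-SAT routine that returns a completion whenever one exists. Let $\hat J$ denote the sample partial correlations.

**Definition: Fit, Pass.** An orientation $\sigma$ on $N(e,R+r)$ *fits* at $(e,r)$ if
$$|\hat J_{xy}+\Phi^{\sigma,r}_{xy}(\hat J)|\le2\lambda^r\quad\text{for all non-adjacent }x,y\in N(e,R).\tag{2}$$
A labelling $h$ *passes the test at $e$ of level $r$* if there is an orientation $\sigma$ that fits at $(e,r)$ and in which $e$ has the label $h(e)$. For $r=r_0$, any $\sigma$ may be used. For $r>r_0$, $\sigma$ must be the completion of $h$ on $N(e,R+r)$ returned by the routine.

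**Pattern Discovery Algorithm**

**Input:** A sample covariance matrix.

**Output:** A simple graph.

**¶A** Join $u$ and $v$ if $|\hat J_{uv}|>\gamma/(2\kappa)$.

**¶B** Give each edge a label with which it passes its test of level $r_0$.

**¶C** For $r=r_0,\dots,L-1$, repeat the following while some test of level $r+1$ fails:

- Search all relabellings of all connected sets of at most $L$ edges.
- Adopt one after which all tests of level at most $r$ pass and fewer tests of level $r+1$ fail.

**¶D** Output a completion of the labelling on the whole vertex set.

If a step cannot be carried out, the algorithm stops without output.

### §4.2 Soundness, Completeness and Complexity

**Theorem 3 (Discovery).** For all $d,\kappa\ge1$ there is a $\gamma_0>0$ such that, for each $0<\gamma\le\gamma_0$, the following holds with a constant $C=C(d,\kappa,\gamma)$.

Let $G$ be any simple graph with $n$ vertices and degree at most $d$. Let the errors have arbitrary variances and kurtosis at most $\kappa$. Let the standardized coefficients be $\gamma t_e$, where the $t_e$ are independent, have densities at most $\kappa$, and satisfy $1/\kappa\le|t_e|\le1$.

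Given $0<\delta<1/2$ and the covariance matrix of at least $(n/\delta)^C$ independent observations, the algorithm outputs a graph with the pattern of $G$, in at most $(n/\delta)^C$ arithmetic operations, with probability at least $1-\delta$. The probability is over the coefficients and the sample.

By Theorem 1(a), the covariance matrix contains no further information about which of these graphs is the true one. The output also answers every d-separation query correctly, including queries about distant variables.

### §4.3 Trace of the Algorithm

Take $G$ from the Example in §2.4. The four edges have partial correlations of order $\gamma$, while $J_{XC}$ has order $\gamma^2$. So ¶A finds the skeleton.

There is a single constraint, and
$$\Phi^G_{XC}=J_{XA}J_{AC}+O(\gamma^4),\qquad \Phi^H_{XC}=J_{XA}J_{AC}+J_{XA}J_{AB}J_{BC}+O(\gamma^4).$$
The term of degree two reveals the collider at $A$, and the term of degree three rules out $H$. The term $J_{XA}J_{AC}J_{AB}^2$ of $\Phi^G_{XC}$ rules out $B\to A$. Thus ¶B orients the loop.

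In a large graph some wrong labels may survive ¶B through chance cancellations. Step ¶C removes them.

### §4.4 Relation to Earlier Work

Claassen and Mooij (2023) simplified Richardson's test for d-separation equivalence. Ghassami *et al.* (2020) study equality of the full sets of Gaussian distributions, by a search over sequences of graphical operations. They do not assume stability, and they conclude that loops cannot be oriented. Améndola *et al.* (2020) showed that simple graphs have the expected dimension, which underlies the local solution of (1). They gave a restrictive sufficient condition for equivalence and asked for better ones. Khorasani *et al.* (2026) obtain recovery up to quasi-equivalence for global score minimizers.

With non-Gaussian errors, Lacerda *et al.* (2008) used stability to choose among models with disjoint cycles, and Oh *et al.* (2026) give sample bounds. For acyclic models, the sample bounds of Kalisch and Bühlmann (2007) require strong faithfulness, which random coefficients often violate (Uhler *et al.* 2013). Theorem 3 assumes neither non-Gaussianity nor strong faithfulness.

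Several tools are borrowed:

- The word "protected" comes from Andersson *et al.* (1997).
- For acyclic graphs, (1) is the fixed-point form of incomplete Cholesky factorization (Chow and Patel 2015).
- The chains in §5.1 adapt those of Chudnovsky *et al.* (2016).
- Orientations without unshielded colliders were treated by 2-SAT in Bang-Jensen *et al.* (1993).
- Lemma 10 is a Peierls-type counting argument.

I have not proved Theorem 1 for all stable true models, nor Theorem 3 for all moderate ones. The proof of Theorem 3 gives a small $\gamma_0$ and a large $C$.

## §5 Proofs

### §5.1 Proof of Theorem 1

Write $G\approx H$ if the two graphs have the same skeleton and the same constraint series. Equivalently, they have the same skeleton, and their normalized SEMs near $Q=I$ generate the same matrices $K$. Primes denote quantities for $H$. Two facts will be used often.

**(F1)** Setting $J_e=0$ for all edges not inside $S$ turns the series of $G$ into those of $G[S]$. Hence $G\approx H$ implies $G[S]\approx H[S]$.

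**(F2)** The terms of degree two in $\Phi_{xy}$ are $J_{zx}J_{zy}$, one for each common child $z$. Hence $G\approx H$ implies that the unshielded colliders agree.

**Lemma 1:** Each of $g_{xy}$, $\Phi_{xy}$ and (for $x=y$) $\omega_x$ is bounded, coefficient by coefficient, by $(I-J)^{-1}_{xy}$, the sum over all walks from $x$ to $y$ in the skeleton. For a tournament, the same bound holds for $(I-B)^{-1}_{xy}$.

**Proof:** For a tournament, (1) accounts for every entry of $K$. So, as power series,
$$(I-J)^{-1}=(I-B)^{-1}\,\Omega\,(I-B)^{-T}.\tag{3}$$
Each factor on the right is $I$ plus a series with non-negative coefficients, so each is bounded by the left side. Also $g_{cu}$ is bounded by $b_{cu}=\omega_cg_{cu}$.

In general, extend $G$ to a tournament $T$ and set the new variables to zero. The iteration for $T$ contains every term of the iteration for $G$. So the series of $T$ bound those of $G$, and the series $g$ of the new edge between $x$ and $y$ bounds $\Phi^G_{xy}$. ∴

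**Lemma 2:** For every tournament and every walk-summable $K$, exactly one stable SEM on the tournament generates $K$. It depends analytically on $K$.

**Proof:** Normalize, so that $K=I-J$ and $|J|$ has spectral radius less than one. By Lemma 1 the series converge absolutely and locally uniformly. The series $\sum_kB^k$ also converges at $|J|$, so $B$ is stable. By (3), $\Omega=(I-B)K^{-1}(I-B)^T$, so the variances are positive.

For uniqueness, let $Q$ and $Q'$ be two stable SEMs that generate $K$. Then $U=Q'Q^{-1}$ is orthogonal. For $u\ne v$, the zero entries of $Q'=UQ$ and $Q=U^TQ'$ give
$$U_{uv}=\sum_{c\in \mathrm{Ch}(v)}U_{uc}\tilde b_{cv}\ \text{ if }v\not\to u,\qquad U_{uv}=\sum_{c\in \mathrm{Ch}(u)}U_{cv}\tilde b'_{cu}\ \text{ if }u\not\to v .$$
Since the graph is simple, one of the two formulas applies. Neither involves a diagonal entry of $U$.

By stability there is a positive vector $p$ with $\sum_cp_c|\tilde b_{cv}|<p_v$ for all $v$, and likewise a vector $p'$ for $\tilde B'$. If the maximum of $|U_{uv}|/(p'_up_v)$ over $u\ne v$ were positive, the formulas would make it smaller than itself. So $U$ is diagonal. Since $Q$ and $Q'$ have positive diagonals, $U=I$. ∴

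**Lemma 3:** The vertices can be partitioned into *blocks*, each homogeneous and containing no unshielded collider, so that an edge is unprotected exactly when it lies inside a block.

**Proof:** Call a set *good* if it is homogeneous and contains no unshielded collider. Singletons are good, and an edge is unprotected exactly when it lies in a good set. It suffices to show that the union of two intersecting good sets $C,C'$ is good. The blocks are then the maximal good sets.

The union is clearly homogeneous. Suppose it contains an unshielded collider $x\to a\leftarrow y$, with $a\in C$, say. One of the ends, say $y$, is outside $C$, so it is a parent of all of $C$. Then $x$ is also outside $C$, and is a parent of all of $C$. For $z\in C\cap C'$, the unshielded collider $x\to z\leftarrow y$ lies in $C'$, a contradiction. ∴

**Proof of the Corollary:** The cycle has a protected edge, so it does not lie in one block. If it also had an unprotected edge, it would contain $x\to u\to v$ with $u,v$ in a block and $x$ outside that block. Then $x\to v$, which is a chord or completes a two-cycle. ∴

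**Definition: Chain, Split Chain.** Let $v_0,\dots,v_k$ be distinct vertices, $k\ge1$, and put $V_i=\{v_0,\dots,v_i\}$. They form a *chain* beginning with the edge $v_0v_1$ if $v_0$ and $v_1$ are adjacent and, for each $i\ge2$,
$$\mathrm{Ch}(v_i)\cap V_{i-1}=\{v_{i-1}\}\quad\text{or}\quad \mathrm{Ch}(v_i)\cap V_{i-1}=V_{i-2}.$$
A non-adjacent pair $x,y$ *splits* the chain if some, but not all, of the $v_i$ are common children of $x$ and $y$.

**Lemma 4:** An edge is protected if and only if it begins a split chain. If $x,y$ split that chain, the edge is protected in $G[V_k\cup\{x,y\}]$.

**Proof:** A homogeneous set containing $v_0$ and $v_1$ contains each $v_i$ in turn. If $x,y$ split the chain, the set contains a common child $a$, and a vertex that is not a child of $x$, say. So it contains $x$. It also contains $y$, which is a parent of $a$ but not of $x$. This argument is valid in the induced subgraph.

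Conversely, let $Z$ be the union of all chains beginning with a given edge. Suppose $v\notin Z$ is a parent of some but not all of one of these chains. Take the shortest initial segment of which this is true. Appending $v$ gives a chain, a contradiction. Since all the chains share the given edge, $Z$ is homogeneous.

If the edge is protected, $Z$ therefore contains an unshielded collider $x\to a\leftarrow y$. If $v_0$ is a common child of $x$ and $y$, a chain containing $x$ is split. Otherwise a chain containing $a$ is split. ∴

The next two lemmas show that the error variance at the end of a chain determines the direction of its first edge.

**Lemma 5:** Let $G\approx H$ have vertex set $C\cup\{u\}$. Suppose that one of the following holds for all small $J$:

(i) $Q_{CC}^TQ_{CC}=Q_{CC}'^{\,T}Q'_{CC}$;

(ii) $Q_{CC}^{-1}Q_{C\,\cdot}=Q_{CC}'^{\,-1}Q'_{C\,\cdot}$.

Then $\omega_u=\omega'_u$.

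**Proof:** Let $p$ and $p'$ be the rows of $Q$ and $Q'$ indexed by $u$, written as columns. It suffices to show $p=p'$.

In case (i), $Q^TQ=Q'^TQ'$ gives $p_Cp_C^T=p'_Cp_C'^{\,T}$, so $p_C=\pm p'_C$ as power series. A non-zero entry of either vector has linear term $-J_{uc}$, so $p_C=p'_C$. Also $p^TK^{-1}p=p'^TK^{-1}p'=1$. Subtracting,
$$(p_u-p'_u)\,\bigl(K^{-1}(p+p')\bigr)_u=0 .$$
The second factor is near 2, so $p_u=p'_u$.

In case (ii), the orthogonal matrix $U=Q'Q^{-1}$ has $U_{Cu}=0$. As $U$ is near $I$, its row $u$ is that of $I$. Hence $p=p'$. ∴

For any vertex $v$, with $C=\mathrm{Ch}(v)$, simplicity gives $Q_{vC}=0$. The entries $K_{Cv}$ and $K_{vv}$ of $Q^TQ$ therefore give
$$Q_{Cv}=-Q_{CC}^{-T}J_{Cv},\qquad 1/\omega_v=1-J_{vC}\,(Q_{CC}^TQ_{CC})^{-1}J_{Cv}.\tag{4}$$

**Lemma 6:** Let $G\approx H$, and let $v_0,\dots,v_k$ be a chain in $G$. If $\omega_{v_k}=\omega'_{v_k}$ as power series, then $v_0v_1$ has the same direction in both graphs.

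**Proof:** By induction on $k$. By (F1), restrict both graphs to $V_k$. Put $v=v_k$, and consider the part of $1/\omega_v$ that is quadratic in the variables of the edges at $v$. By (4), this part determines the set $C$ of children of $v$. It also determines the matrix $Q_{CC}^TQ_{CC}$ of the subgraph on $V_{k-1}$. Both are thus the same for $G$ and $H$.

If $k=1$, the set $C$ gives the direction of the edge. If $k\ge2$, there are two cases. When $C=\{v_{k-1}\}$, the matrix is $1/\omega_{v_{k-1}}$. When $C=V_{k-2}$, Lemma 5(i) applies with $u=v_{k-1}$. In either case $\omega_{v_{k-1}}=\omega'_{v_{k-1}}$ in the subgraphs on $V_{k-1}$, and the induction hypothesis applies. ∴

**Lemma 7:** For graphs with the same skeleton, the following are equivalent:

(i) $G\approx H$;

(ii) they have the same unshielded colliders, and no protected edge of $G$ is reversed in $H$;

(iii) they have the same pattern.

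**Proof: (ii) implies (i).** Let $Q$ be a SEM on $G$ near $I$, and let $C$ be a block of $G$. As $G[C]$ has no unshielded collider, $Q_{CC}^TQ_{CC}$ vanishes at non-adjacent pairs. As $H[C]$ has none either, its constraint series are zero. So this matrix equals $Q_{CC}'^{\,T}Q'_{CC}$ for some SEM $Q'_{CC}$ on $H[C]$ near $I$.

The matrix $U_C=Q'_{CC}Q_{CC}^{-1}$ is orthogonal. Define $Q'_{C\,\cdot}=U_CQ_{C\,\cdot}$ for every block. A column outside $C$ can be non-zero in these rows only if it belongs to a parent of all of $C$. Such a vertex is a parent of all of $C$ in $H$ too. Thus $Q'$ is a SEM on $H$ near $I$, and $Q'^TQ'=Q^TQ$.

**(i) implies (ii).** The colliders agree by (F2). Suppose there is a pair $G\approx H$ in which a protected edge of $G$ is reversed. Choose such a pair with the smallest total number of vertices and edges.

Take a shortest split chain $v_0,\dots,v_k$ beginning with the reversed edge, and let $x,y$ split it. By Lemma 4, (F1) and minimality, the vertex set is $V_k\cup\{x,y\}$. Since the chain is shortest, the common children of $x$ and $y$ are either $\{v_k\}$ or $V_{k-1}$. If $k=1$, name the endpoints so that the first case holds. In each case I show that $\omega_{v_k}=\omega'_{v_k}$ in the subgraphs on $V_k$, contradicting Lemma 6.

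**Case 1:** The only common child is $a=v_k$.

Equality of the series $\Phi_{xy}$ reads
$$\omega_a\,g_{ax}\,g_{ay}=\omega'_a\,g'_{ax}\,g'_{ay}.\tag{5}$$
Convergent power series form a unique factorization domain. The variances are units, and the other factors are irreducible, with linear terms $J_{ax}$ or $J_{ay}$. So $g'_{ax}$ is a unit times $g_{ax}$, and the two vanish at the same small $J$.

Let $G_0$ and $H_0$ be the graphs with the edge $x\to a$ deleted. Their SEMs are those with $g_{ax}=0$ and $g'_{ax}=0$ respectively, so $G_0\approx H_0$. The deleted edge is not the reversed one. The sequence is still a chain in $G_0$, since for $i\geq 2$ the definition concerns only edges from $v_i$ to earlier vertices.

Suppose $x$ and $a$ had a common child in $G_0$. It would lie in $V_k$, so the pair $x,a$ would split the chain in $G_0$. That would give a smaller counterexample. Hence they have no common child in $G_0$, and by (F2) none in $H_0$.

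By (1), therefore, $g_{ax}=g'_{ax}=J_{ax}$. The same argument applies to $y$. Now (5) gives $\omega_a=\omega'_a$, and (F1) restricts this identity to $V_k$.

**Case 2:** $k\ge2$, and the set of common children is $C=V_{k-1}$.

Put $u=v_k$. Neither $x$ nor $y$ is in $C$. Neither equals $u$, because $u$ is not a parent of all of $C$. In each graph, the child sets $C_x$ and $C_y$ are $C$ or $V_k$, and they are not both $V_k$.

By (4), the part of $\Phi_{xy}$ that is bilinear in the variables at $x$ and those at $y$ has coefficient matrix
$$M=\bigl(Q_{C_xC_x}^{-1}\bigr)_{\cdot\,C}\,\Bigl(\bigl(Q_{C_yC_y}^{-1}\bigr)_{\cdot\,C}\Bigr)^T,$$
padded with zeros to $V_k\times V_k$. Here $Q$ belongs to the subgraph on $V_k$. The matrix $M$ is the same for both graphs, and so is $K=Q^TQ$ on $V_k$.

*Subcase A:* Row and column $u$ of $M$ are zero. In each graph, either $C_x=C_y=C$, or $(Q^{-1})_{uC}=0$ and hence $(Q^{-1})_{CC}=Q_{CC}^{-1}$. Either way $M_{CC}=(Q_{CC}^TQ_{CC})^{-1}$, and Lemma 5(i) applies.

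*Subcase B:* Column $u$ of $M$ is non-zero. Then $C_y=V_k$ and $C_x=C$ in both graphs. So $M_{C\,\cdot}K=Q_{CC}^{-1}Q_{C\,\cdot}$, and Lemma 5(ii) applies. A non-zero row $u$ is treated by exchanging $x$ and $y$.

**Equivalence with (iii).** Edges of unshielded colliders are protected, so (iii) implies (ii). If (i) holds, then (ii) holds in both directions. The blocks of each graph are then homogeneous and without unshielded colliders in the other. So the unprotected edges agree, and no protected edge is reversed. ∴

**Proof of Theorem 1:** Extend $H$ to a tournament $T$. For a moderate SEM $\theta$ on $G$, take the stable SEM on $T$ given by Lemma 2. Let $F(\theta)$ list its coefficients on the edges outside $H$. By uniqueness, $\theta$ has the covariance matrix of a stable SEM on $H$ exactly when $F(\theta)=0$. The function $F$ is analytic on a connected open set. So it vanishes either identically or on a set of measure zero.

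If the patterns agree, then $G\approx H$ by Lemma 7. Allowing for rescaling of the variables, $F$ vanishes on an open set, and hence identically. A partial correlation that vanishes for all SEMs on one of the graphs vanishes on an open set of SEMs on the other, and hence on all of them. Spirtes' theorem completes (a).

For (b), suppose that $F$ vanishes identically. For small $J$, the normalized SEM on $G$ is then matched by a SEM $Q'=I+O(\|J\|)$ on $H$. An adjacency $e$ of $G$ missing from $H$ would give $J_e=O(\|J\|^2)$, which is impossible because the edge variables are free. Since $H$ has no more edges than $G$, the skeletons agree. Thus $G\approx H$, and the patterns agree by Lemma 7. ∴

### §5.2 Proof of Theorem 2

The first sentence follows from Lemma 7. For the second, let $H$ have the skeleton and the unshielded colliders of $G$, and suppose it reverses a protected edge. I show that it reverses a pinned edge.

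Among all split chains of $G$ that begin with a reversed edge, choose a shortest one, $v_0,\dots,v_k$. By Lemma 4 it suffices to prove $k\le2d$, so assume $k\ge3$.

No other edge inside $V_k$ is reversed. For if $v_iv_j$ were reversed, with $i<j$ and $j\ge2$, then $v_i,v_j,v_{j+1},\dots,v_k$ would be a shorter split chain. Also $V_{k-1}$ contains no unshielded collider, since its ends would split $v_0,\dots,v_{k-1}$.

Name the first two vertices so that $v_2\to v_0$. Let $l$ be the largest index in $\{2,\dots,k-1\}$ for which $v_l$ is a parent of all of $V_{l-2}$.

The vertices $v_l$ and $v_{l-1}$ have a common child in $V_{l-2}$. For $l\ge3$ this follows from the definition of a chain. For $l=2$ it holds in whichever graph has $v_1\to v_0$. So they are adjacent, and $v_{l-1}\to v_l$. Thus $v_l$ has at least $l$ neighbors, and $l\le d$.

For $l<i\le k-1$ we have $v_i\to v_{i-1}$. If $v_{l-1}\to v_{i-1}$, then $v_{l-1}$ and $v_i$ must be adjacent, and so $v_{l-1}\to v_i$. By induction, $v_{l-1}$ is a parent of $v_l,\dots,v_{k-1}$. Hence $k-l\le d$, and $k\le2d$.

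Edges of unshielded colliders are pinned, and pinned edges are protected, so the second sentence follows. For the third, graphs with the same pattern have induced subgraphs with the same patterns, by (F1) and Lemma 7. Conversely, agreement on the small subgraphs gives the same skeleton, unshielded colliders and pinned edges. ∴

### §5.3 Proof of Theorem 3

Constants $C_i$, and those implied by $O(\cdot)$, depend only on $d$ and $\kappa$. The bound $\gamma_0$ is decreased finitely many times. Distance between edges means distance in the line graph of the skeleton. Let $h^*$ give each edge its label in $G$.

By Lemma 4, the label of $e$ in a graph depends only on the subgraph on $N(e,R)$. By (F1) and Lemma 7, it depends only on the pattern of that subgraph. A test of level $r$ at $e$ involves only labels within distance $2r$ of $e$.

**Steps ¶A and ¶B**

Measure the variables so that the errors have unit variance. Then $J_e=\gamma t_e+O(\gamma^2)$ on edges, and $J_{xy}=O(\gamma^2)$ on other pairs. Each $J_{uv}$ depends only on the coefficients of edges at $u$ or $v$. These statements also hold for complex $t$ with $|t_e|\le3/2$, where $J$ is holomorphic and $|J_e|\le2\gamma$.

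By Lemma 1, the terms of degree $j$ in any constraint series sum in absolute value to at most $\lambda^j$.

The true normalized parameters and the values of the series both solve (1), and both satisfy $|g|,|\omega-1|=O(\gamma)$. On that set the right side of (1) is a contraction in the maximum norm, so the two solutions agree. Hence, for $\lambda\le1/2$,
$$|J_{xy}+\Phi^{G,r}_{xy}(J)|\le\lambda^r .\tag{6}$$

Call the sample *accurate* if ¶A finds the true skeleton, and replacing $\hat J$ by $J$ changes the left side of (2) by at most $\lambda^L$, for every $\sigma$ and $r$.

By Lemma 1, that left side has Lipschitz constant $O(1)$ in the maximum norm. The eigenvalues of the covariance matrix are bounded above and below, and the fourth moments are $O(1)$. So, by Chebyshev's inequality, $O(n^4\delta^{-1}\lambda^{-2L})$ observations give an accurate sample with probability at least $1-\delta/2$. This number is polynomial in $n/\delta$.

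**Lemma 8:** Every completion of $h^*$ on a set $S$ has the pattern of $G[S]$. On an accurate sample, $h^*$ passes all tests of level at most $L$.

**Proof:** The graph $G[S]$ is itself a completion. Any completion has the same unshielded colliders as $G[S]$ and keeps its pinned edges. So it has the same pattern, by Theorem 2.

Take $S=N(e,R+r)$. A walk of length at most $r$ from $N(e,R)$ stays in $S$. By Lemmas 1 and 7, the truncated series in (2) are therefore those of $G$. Now (6) gives (2). ∴

In particular, ¶B can be carried out.

**Step ¶C**

I use the following sublevel estimate (see Carbery, Christ and Wright 1999). If $|f^{(j)}|\ge c>0$ on an interval, then the set where $|f|\le\epsilon$ has length at most $A_j(\epsilon/c)^{1/j}$, where $A_j$ depends only on $j$.

**Lemma 9:** Let $h(e)\ne h^*(e)$ and $r_0\le r\le L$. There is an event $E(e,r,h)$ with these properties:

(i) It occurs whenever the sample is accurate and $h$ passes the test at $e$ of level $r$.

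(ii) It involves only the labels $h(f)$ and the numbers $t_f$ for edges $f$ within distance $2r$ of $e$.

(iii) Given all $t_f$ with $f$ at distance more than $r_0$ from $e$, its probability is at most $\eta^r$, where $\eta=C_1\gamma^{1/(2q)}$.

**Proof:** Let $\sigma$ be an orientation that the test may use, and in which $e$ has the label $h(e)$. If there is none, let the event be empty.

The patterns of $\sigma$ and $G$ on $N(e,R)$ differ. By Lemma 7, (F1) and the choice of $q$, there are non-adjacent $x,y\in N(e,R)$ such that $\Phi^\sigma_{xy}-\Phi^G_{xy}$ has a non-zero term of degree at most $q$. Let $P$ be the lowest non-zero homogeneous part of this difference, and let $j\le q$ be its degree. It has integer coefficients and involves only $O(1)$ edges, all within distance $r_0$ of $e$.

Put $D(t)=(\Phi^{\sigma,r}_{xy}-\Phi^{G,r}_{xy})(J(t))$. If the sample is accurate and $\sigma$ fits, then $|D(t)|\le4\lambda^r$, by (6). Let this inequality be the event. For $r=r_0$, take the union over the $O(1)$ choices of $\sigma$. Properties (i) and (ii) follow.

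For complex $|t_f|\le3/2$,
$$\gamma^{-j}D(t)=P(t)+O(\gamma).$$
There is a real unit vector $\xi$, supported on the variables of $P$, with $|P(\xi)|$ bounded below in terms of $d$. The $j$th derivative of $P$ along $\xi$ is the constant $j!\,P(\xi)$. By Cauchy's estimate, the $j$th derivative of $\gamma^{-j}D$ along $\xi$ is therefore bounded away from zero on the real unit cube.

Apply the sublevel estimate on each line parallel to $\xi$, and use the bound on the densities. The conditional probability is $O(\lambda^{r/j}/\gamma)$. Since $j\le q$ and $r\ge2q$, this is at most $\eta^r$ for a suitable $C_1$. ∴

**Definition: Error Component.** Join two edges on which $h$ differs from $h^*$ if their distance is at most $8r$. The resulting connected components are the *error components* of $h$ at level $r$. The *size* of a component is the least number of edges in a connected edge set containing it.

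**Lemma 10:** Outside an event of probability at most $\delta/2$ for the coefficients, the following holds for every accurate sample and every $r_0\le r\le L$. If $h$ passes all tests of level at most $r$, then all its error components at level $r$ have size at most $L$. If $r=L$, then $h=h^*$.

**Proof:** Fix $r$, and fix a possible error component of size $s$ together with its labels. These data determine $h$ within distance $2r$ of the component, where all other labels are those of $h^*$.

Choose a maximal subset $e_1,\dots,e_k$ of the component with pairwise distances greater than $3r_0$. Every edge of the component is within $3r_0$ of this subset. So the subset can be ordered in such a way that, for $i\ge2$, the distance $\ell_i$ from $e_i$ to its nearest predecessor satisfies $3r_0<\ell_i\le14r$. Put
$$r_1=r,\qquad r_i=\min\{r,\lfloor(\ell_i-1)/3\rfloor\}\quad(i\ge2).$$
Then $r_0\le r_i\le r$, and $2r_i+r_0<\ell_i\le14r_i$ for $i\ge2$. Joining each $e_i$ to its nearest predecessor, and adding the balls of radius $3r_0$, shows that $s\le C_2\sum_ir_i$.

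If $h$ passes the tests, all the events $E(e_i,r_i,h)$ occur. By Lemma 9(ii), the $i$th event does not involve the coefficients within distance $r_0$ of any earlier $e_j$. Integrate first over the coefficients near $e_1$, then over those near $e_2$, and so on. By Lemma 9(iii), the joint probability is at most
$$\eta^{\sum_ir_i}\le\eta^{r/2}\,\eta^{s/(2C_2)} .$$

There are at most $nd\,C_3^{\,s}$ labelled connected sets of $s$ edges, and so at most that many labelled components of size $s$. Choose $\gamma_0$ so that $\eta\le1/4$ and $C_3\eta^{1/(2C_2)}\le1/2$. The total probability for given $r$ and $s$ is then at most $nd\,2^{-r-s}$. Summing over all pairs with $s>L$ or $r=L$ gives at most $2nd\,2^{-L}\le\delta/2$. ∴

Now suppose that the sample is accurate and that the conclusion of Lemma 10 holds. This has probability at least $1-\delta$.

Let the current labelling pass all tests of level at most $r$, and fail the test of level $r+1$ at $e$. By Lemma 8, it has a wrong label within distance $2(r+1)$ of $e$. The error component containing that label has size at most $L$. So correcting the whole component is one of the relabellings searched in ¶C.

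Since $4(r+1)\le8r$, no test of level at most $r+1$ involves two different error components. After the correction, every test that involved this component sees only labels of $h^*$, and passes. All other tests are unchanged. Hence the search succeeds. Whichever relabelling it adopts, all tests of level at most $r$ still pass, so the argument can be repeated.

Each level needs at most $nd$ searches. Each search has $O(nd\,C_3^L)$ candidates, and each candidate is checked in polynomial time. Since $L=O(\log(n/\delta))$, the total time is polynomial in $n/\delta$.

**Step ¶D**

After ¶C, the labelling passes all tests of level at most $L$. By Lemma 10 it equals $h^*$, and by Lemma 8 its completion has the pattern of $G$. ∴
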